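\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}\def\N{\mathbb N}\def\Z{\mathbb Z}
\def\P{\mathbb P}\def\E{\mathbb E}
\def\WW{\mathcal W}\def\MM{\mathcal M}\def\GG{\mathcal G}
\def\EE{\mathcal E}\def\FF{\mathcal F}\def\CC{\mathcal C}
\def\NN{\mathcal N}\def\SS{\mathcal S}
\def\PW{\mathbb P^{\mathcal W}}
\def\vt{\vartheta}\def\e{\varepsilon}\def\wt{\widetilde}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title[Ordering of conditional laws]{Stochastic ordering of randomly weighted sums and persistence of the random rate function}
\author{Claude}
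\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S_n=\sum_{j=1}^nW_jZ_j$, where the weights $W_j$ are i.i.d.\ with a continuous law on $[0,1]$ and the $Z_j$ are i.i.d., non-negative, non-constant and independent of the weights. We draw the weights twice and ask for the probability $p_n$ that the second conditional law of $S_n$ stochastically dominates the first. If $Z_1$ is bounded away from zero and infinity, $p_n$ has a positive limit. If $Z_1$ is Poisson, or bounded with an isolated atom at zero, then, under regular variation assumptions on the weights, $p_n$ decays as a power of $n$ given by Gaussian persistence exponents. For weights with a continuous positive density on $[0,1]$ we obtain $p_n=n^{-3/8+o(1)}$ in the Poisson case, while the exponents of the binomial laws lie in $[3/16,1/4]$ and fill the interior of this interval.
\end{abstract}

\maketitle

\section{Introduction and Results}

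Consider three independent sequences $(Z_j)_{j\in\N}$, $(W_j)_{j\in\N}$ and $(\wt W_j)_{j\in\N}$, each consisting of non-negative i.i.d.\ random variables. Suppose that $W_1$ and $\wt W_1$ have the same distribution function $G$. Put $\WW\equiv\sigma(W_j,\wt W_j,\,j\in\N)$ and
\begin{equation}
S_n\equiv\sum_{j=1}^nW_jZ_j,\qquad \wt S_n\equiv\sum_{j=1}^n\wt W_jZ_j .
\end{equation}
The weights are two samples of one random environment. Bovier and Mayer \cite{BM} computed $\P(S_n\ge an|\WW)$ up to a factor $1+o(1)$, for $a$ in a bounded interval above the mean. They also showed that the rate function, which is random, has Gaussian fluctuations of order $n^{-1/2}$ as a process in $a$. At a given threshold the logarithms of the two conditional tails therefore differ by a quantity of order $\sqrt n$, so one environment is far more likely to reach the threshold than the other.

We ask whether this ranking can hold for all thresholds at once. Let $p_n$ be the probability that
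\begin{equation}\label{order}
\P(S_n\ge x|\WW)\le \P(\wt S_n\ge x|\WW)
\end{equation}
for all $x\in\R$. Let $p_n^+$ be the probability that \eqref{order} holds for all $x\ge x_n\equiv n\E[W_1]\E[Z_1]$. For \eqref{order} to hold everywhere it is necessary that $\sum_jW_j\le\sum_j\wt W_j$, and sufficient that the order statistics satisfy $W_{(j)}\le\wt W_{(j)}$ for all $j$. Under the assumptions below, the ballot theorem thus gives
\begin{equation}\label{trivial}
\frac1{n+1}\le p_n\le\frac12 .
\end{equation}

Our answer has two parts. First we show that $p_n$ and $p_n^+$ are governed by the event that the fluctuation process of the rate function keeps its sign. Then we compute or bound the resulting exponents.

\subsection{Two Gaussian processes}
Write $f(\vt)\equiv\log\E[e^{\vt Z_1}]$ and $G^*(w)\equiv1-G(1-w)$. We say that $G$ has \emph{index} $\alpha\in[0,\infty)$ if $G(uy)/G(u)\to y^\alpha$ as $u\downarrow0$, for each $y>0$.

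\begin{assumption}\label{assW}
$G$ is continuous, $G(0)=0$, $G(1)=1$, and $0<G<1$ on $(0,1)$.
\end{assumption}

\begin{assumption}\label{assZ}
$Z_1$ is not constant, and one of the following holds.
\begin{enumerate}[(A)]
\item $Z_1\in[1,m]$ for some $m<\infty$.
\item $Z_1\in\{0\}\cup[1,m]$ for some $m<\infty$, $\P(Z_1=0)>0$, and $G$ has index $\alpha\ge0$.
\item $Z_1$ is Poisson with mean $\lambda$, $G$ has index $\alpha\ge0$, and $G^*$ has index $\beta>0$.
\end{enumerate}
\end{assumption}

The bounds $W_1\le1$ and $Z_1\ge1$ are normalisations. The sign of $Z_1$ does matter: if $Z_1$ is bounded and takes both signs, the endpoints of the two conditional laws show that $p_n=0$.

Let $\mathsf B$ be a standard Brownian bridge and set
\begin{equation}\label{xi}
\xi(\vt)\equiv\int_0^1f'(\vt w)\,\mathsf B(G(w))\,dw,\qquad\vt\in\R .
\end{equation}
The process $\vt\xi(\vt)$ has covariance $\operatorname{Cov}(f(\vt W_1),f(\vt'W_1))$. It is the limit process of \cite{BM}, parametrised by the tilt $\vt$ instead of the threshold.

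In Cases (B) and (C) a second process describes $\xi$ as $\vt\to-\infty$. Let $U$ be the centred stationary Ornstein--Uhlenbeck process with covariance $e^{-|t|/2}$, and define
\begin{align}
Y(t)&\equiv\int_0^\infty f'(-y)\,y^{\alpha/2}\,U(t+\alpha\log y)\,dy,\label{Y}\\
b(Z,\alpha)&\equiv-\lim_{T\to\infty}\frac1T\log\P\big(Y\ge0\text{ on }[0,T]\big).\label{b}
\end{align}
The limit exists by Slepian's inequality and subadditivity. It is called the \emph{persistence exponent} of $Y$. For Poisson variables $f'(-y)=\lambda e^{-y}$, so the exponent does not depend on $\lambda$. We then denote it by $\kappa(\alpha)$.

\subsection{The probability that two environments are ordered}

\begin{theorem}\label{main}
Let Assumptions \ref{assW} and \ref{assZ} hold. Then, as $n\to\infty$,
\begin{align}
p_n&\to\P\big(\xi(\vt)>0\text{ for all }\vt\in\R\big)>0&&\text{in Case (A)},\\
p_n&=n^{-b(Z,\alpha)+o(1)}&&\text{in Case (B)},\\
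p_n&=n^{-\kappa(\alpha)-\kappa(\beta)+o(1)}&&\text{in Case (C)}.
\end{align}
\end{theorem}

For thresholds above the mean only the Poisson case gives a decay.

\begin{theorem}\label{upper}
Let Assumptions \ref{assW} and \ref{assZ} hold. Then, as $n\to\infty$,
\begin{align}
p_n^+&\to\P\big(\xi(\vt)>0\text{ for all }\vt\ge0\big)>0&&\text{in Cases (A) and (B)},\\
p_n^+&=n^{-\kappa(\beta)+o(1)}&&\text{in Case (C)}.
\end{align}
\end{theorem}

Both theorems are proven in Section \ref{proofs1}.

\begin{remark}
The decay comes from tilts outside every bounded interval. If $Z_1$ can vanish, a tilt $\vt\ll-1$ switches off the summands with $W_j\gg1/|\vt|$. As $\vt$ decreases, the number of active summands falls from $n$ to $1$, and the ranking can be reversed on each of the roughly $\log n$ scales in between. For Poisson variables a large positive tilt selects the largest weights in the same way.
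\end{remark}

\subsection{The exponents}

\begin{theorem}\label{exponents}
Let the law of $Z_1$ be as in Case (B) or (C) of Assumption \ref{assZ}.
\begin{enumerate}[(i)]
\item For all $\alpha\ge0$ we have $0<b(Z,\alpha)\le1/2$, and $b(Z,0)=1/2$.
\item $\kappa(1)=3/16$, and $b(Z,1)\le1/4$ for every such law.
\item If $Z_1\sim\mathrm{Bin}(m,q)$ with $0<q<1$, then $b(Z,1)$ does not depend on $m$, is continuous in $q$, and satisfies
\begin{equation}
\frac3{16}\le b(Z,1)\le\frac14,\qquad\lim_{q\downarrow0}b(Z,1)=\frac3{16},\qquad\lim_{q\uparrow1}b(Z,1)=\frac14 .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{proofs2}. The value $3/16$ is the persistence exponent of Kac's random polynomials, and $1/4$ is that of integrated Brownian motion. We have no closed formula for the binomial exponents.

\subsection{Examples}
Let $G$ have a continuous positive density on $[0,1]$, so that $\alpha=\beta=1$.
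\begin{enumerate}
\item If $Z_1$ is Poisson, then, whatever its mean and whatever the density,
\begin{equation}\label{38}
p_n=n^{-3/8+o(1)},\qquad p_n^+=n^{-3/16+o(1)}.
\end{equation}
\item Let $Z_1$ be uniform on $\{0,1\}$, and list the $2^n$ subset sums of each sample in increasing order. Then $p_n$ is the probability that the second list is at least as large as the first in every position. It equals $n^{-b+o(1)}$, where $b\in[3/16,1/4]$ does not depend on the density.
\item If $Z_1$ is uniform on $\{1,2\}$ instead, $p_n$ has a positive limit.
\end{enumerate}

\subsection{Related results}
Gaussian fluctuations of a conditional rate function at a fixed threshold go back to Dembo and Kontoyiannis \cite{DK}, and the functional version is in \cite{BM}. For deterministic weights, Yu \cite{Yu} and Xu and Hu \cite{XH} give sufficient conditions of majorisation type for \eqref{order}, under log-concavity assumptions on densities. Aubrun and Nechita \cite{AN} use Cram\'er's theorem to pass from ordered moment generating functions to stochastic domination of high convolution powers of two fixed laws. Lemma \ref{criterion} builds on this idea. In our setting the two limiting rate functions coincide, so the comparison has to be made on the scale of the fluctuations, and uniformly up to the edge of the support.

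Comparability of random vectors under majorisation was related to persistence by Cunden, Facchi, Florio and Gramegna \cite{CFFG}. Jain, Kwan and Michelen \cite{JKM} proved a polynomial upper bound for uniform points of the simplex. Majorisation is linear in the ordered samples, whereas \eqref{order} is not. We know of no earlier estimate of $p_n$ beyond \eqref{trivial} in the cases treated here.

The reduction to a stationary Gaussian process by strong approximation follows the work of Dembo, Poonen, Shao and Zeitouni \cite{DPSZ} on random polynomials. The value $3/16$ is due to Poplavskyi and Schehr \cite{PS} and to FitzGerald, Tribe and Zaboronski \cite{FTZ}. For $\alpha>0$, $\kappa(\alpha)$ equals $b_{\alpha-1}/\alpha$ in the notation of Dembo and Mukherjee \cite{DM}, who also give general criteria for the continuity of persistence exponents. Lemma \ref{comparison} is a self-contained substitute for these criteria. The use of Cameron--Martin shifts in persistence problems appears in \cite{AD}.

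\section{Applications}

\subsection{Ranking T-cells}
In the activation model of \cite{ZBH}, which motivated \cite{BM}, $S_n$ is the signal that a T-cell receives from self peptides. The copy numbers $Z_j$ are binomial. The stimulation rates are $W_j=\tau_j^{-1}e^{-1/\tau_j}$, with $\tau_j$ exponential or log-normal. Two samples of rates describe two types of T-cell, and \eqref{order} says that the second type is at least as likely to be activated at threshold $x$.

For small $w$ the equation $re^{-r}=w$ has roots $r_-\sim w$ and $r_+\sim\ell\equiv\log(1/w)$, and
\begin{equation}
\P(W_1\le w)=\P(\tau_1\le1/r_+)+\P(\tau_1\ge1/r_-).
\end{equation}
Multiplying $w$ by a constant changes $\log r_+$ by $O(1/\ell)$. For both laws this changes the logarithm of the first term by $O(\ell^{-1}\log\ell)$. The second term is $O(w)$. Hence the rescaled weights $eW_j$ fall under Case (B) with $\alpha=0$. With probability bounded away from zero, one type is therefore more easily activated at every threshold above the mean signal. The probability that it is so at all thresholds is $n^{-1/2+o(1)}$.

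\subsection{Ranking portfolios}
Suppose that contract $j$ pays the amount $W_j$ for each of its $Z_j$ claims. Then \eqref{order} holds for all $x$ exactly when the value at risk of the second portfolio is at least that of the first at every confidence level. Take Poisson claim numbers, and amounts drawn from a continuous positive density on $[0,1]$. By \eqref{38}, all confidence levels agree on the ranking with probability $n^{-3/8+o(1)}$.

\section{Proof of Theorems \ref{main} and \ref{upper}}\label{proofs1}

We give a necessary and a sufficient condition for \eqref{order} in terms of one linear functional of the two samples, and then show that their probabilities match. The letters $c,C$ denote positive constants that do not depend on $n$. We write $\PW\equiv\P(\,\cdot\,|\WW)$.

\subsection{A necessary condition}
Let $K(\vt)\equiv\sum_{j\le n}f(\vt W_j)$ and $N(w)\equiv\#\{j\le n:W_j\le w\}$. Define $\wt K$ and $\wt N$ in the same way, and put $H\equiv N-\wt N$. Then
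\begin{equation}\label{D}
\wt K(\vt)-K(\vt)=\sqrt n\,\vt D_n(\vt),\qquad D_n(\vt)\equiv\frac1{\sqrt n}\int_0^1f'(\vt w)H(w)\,dw .
\end{equation}

\begin{lemma}\label{necessary}
If \eqref{order} holds for all $x$, then $D_n\ge0$ on $\R$. Moreover, fix $\vt_0>0$. Outside an event of probability at most $e^{-cn}$, if \eqref{order} holds for all $x\ge x_n$, then $D_n(\vt)\ge-1/(\vt\sqrt n)$ for all $\vt\ge\vt_0$.
\end{lemma}

\begin{proof}
The first claim holds because $x\mapsto e^{\vt x}/\vt$ is increasing for $\vt\ne0$. For the second, compare the conditional expectations of $e^{\vt\max(S_n,x_n)}$ and $e^{\vt\max(\wt S_n,x_n)}$. This gives $e^{K(\vt)}\le e^{\wt K(\vt)}+e^{\vt x_n}$. By Jensen's inequality $\E[f(\vt_0W_1)]>\vt_0x_n/n$. By Hoeffding's inequality, $\wt K(\vt_0)\ge\vt_0x_n$ with probability at least $1-e^{-cn}$. Convexity then gives $\wt K(\vt)\ge\vt x_n$ for all $\vt\ge\vt_0$, and so $K(\vt)\le\wt K(\vt)+\log2$.
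\end{proof}

In Case (C) we also use the reflected samples $W_j^*\equiv1-\wt W_j$ and $\wt W_j^*\equiv1-W_j$, whose distribution function is $G^*$. A star marks any object built from them. Since $H^*(w)=H(1-w)$ for almost all $w$ and $f'(\vt)=\lambda e^\vt$,
\begin{equation}\label{reflect}
D_n(\vt)=e^{\vt}D_n^*(-\vt).
\end{equation}

Finally, we apply the Koml\'os--Major--Tusn\'ady theorem for the empirical process \cite{KMT} to each sample. For each $n$ it yields a coupling with a Brownian bridge such that
\begin{equation}\label{KMT}
\P\Big(\sup_{w}\big|H(w)-\sqrt{2n}\,\mathsf B(G(w))\big|>C\log n\Big)\le n^{-2}.
\end{equation}

\subsection{A sufficient condition}
We start with notation for Cases (B) and (C). Put $\gamma\equiv\alpha+1$ in Case (B) and $\gamma\equiv\max(\alpha,\beta)+1$ in Case (C). Potter's bound \cite[Theorem 1.5.6]{BGT} and Assumption \ref{assW} give
\begin{equation}\label{potter}
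G(uy)\le Cy^\gamma G(u),\qquad 0<u\le1,\ y\ge1 .
\end{equation}
In particular $G(u)\ge cu^\gamma$. In Case (C) both bounds hold for $G^*$ as well. Fix $0<\delta<1/(\gamma+2)$, choose $u_n$ with $nG(u_n)=n^\delta$, and set
\begin{equation}
\Theta_n\equiv[-1/u_n,\infty),\qquad k_n\equiv\lceil n^{(\gamma+2)\delta}\rceil,\qquad \EE_n\equiv\{W_{(j)}\le\wt W_{(j)}\text{ for all }j\le k_n\}.
\end{equation}
In Case (A) let $\Theta_n\equiv\R$, and let $\EE_n$ be the sure event.

Let $\GG_n$ be the event that both samples satisfy
\begin{equation}\label{good}
\Big|\frac1n\sum_{j\le n}W_j^2-\E[W_1^2]\Big|\le n^{-1/4}\qquad\text{and}\qquad N(w)\le4nG(w)\ \text{ for all }w\ge u_n .
\end{equation}
The second condition is dropped in Case (A). In Case (C) it is also imposed on the reflected samples, with $G^*$ and $u_n^*$. Hoeffding's inequality, and Chernoff's bound at points where $nG$ equals $2^in^\delta$, $i\ge0$, show that $\P(\GG_n^c)$ decays faster than any power of $n$.

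The standard deviation of $S_n$ under the tilt $\vt$ will be bounded by $C\sqrt n\,v(\vt)$, where
\begin{equation}
v(\vt)\equiv\begin{cases}
u\sqrt{G(u)},\ \ u=\min(1,1/|\vt|),&\text{if $\vt<0$, in Cases (B) and (C)},\\
e^{\vt/2},&\text{if $\vt\ge0$, in Case (C)},\\
1,&\text{otherwise}.
\end{cases}
\end{equation}
This function is continuous. Let $\PW_\vt$ have density $e^{\vt S_n-K(\vt)}$ with respect to $\PW$. Given $\e\in(0,1]$, write $r(\vt)\equiv\e\sqrt n\,v(\vt)/4$.

\begin{lemma}\label{window}
For each $\e\in(0,1]$ there is $c_\e>0$ such that, for large $n$, on $\GG_n$ and for all $\vt\in\Theta_n$,
\begin{equation}
\PW_\vt\big(|S_n-K'(\vt)|<r(\vt)\big)\ge c_\e .
\end{equation}
The same holds for $\wt S_n$ under its own tilted law.
\end{lemma}

\begin{proof}
Under $\PW_\vt$ the variables $X_j\equiv W_j(Z_j-\E^\WW_\vt[Z_j])/(\sqrt n\,v(\vt))$ are independent and centred. We claim that, uniformly in $\vt\in\Theta_n$ and on $\GG_n$,
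\begin{equation}\label{lyapunov}
\sum_j\E^\WW_\vt[X_j^2]\le C,\qquad\sum_j\E^\WW_\vt[|X_j|^3]=o(1).
\end{equation}
This is clear where $Z_1$ is bounded and $v=1$. In Case (C) with $\vt\ge0$, $Z_j$ is Poisson with mean $\lambda_j\le\lambda e^\vt$. Its third absolute central moment is at most $(\lambda_j+3\lambda_j^2)^{3/4}\le Ce^{3\vt/2}$, which gives \eqref{lyapunov}.

There remain Cases (B) and (C) with $\vt<0$. As $Z_1\in\{0\}\cup[1,\infty)$,
\begin{equation}\label{expdecay}
\frac{\E[Z_1^pe^{-yZ_1}]}{\E[e^{-yZ_1}]}\le\frac{\E[Z_1^p]}{\P(Z_1=0)}\,e^{-y},\qquad y\ge0,\ p=1,2,3 .
\end{equation}
With $u=\min(1,1/|\vt|)\ge u_n$, the bounds \eqref{good} and \eqref{potter} give
\begin{equation}\label{moments}
\sum_j\E^\WW_\vt[(W_jZ_j)^p]\le Cu^p\sum_je^{-W_j/(2u)}\le Cu^p\sum_{i\ge1}e^{-i/2}N(iu)\le Cu^p\,nG(u).
\end{equation}
Since $nG(u)\ge n^\delta$, \eqref{lyapunov} follows.

Take a smooth function $0\le\chi\le1$ that equals $1$ on $[-\e/8,\e/8]$ and vanishes outside $(-\e/4,\e/4)$. By Lindeberg's replacement argument and \eqref{lyapunov}, $\E^\WW_\vt[\chi(\sum_jX_j)]$ is within $o(1)$ of the integral of $\chi$ against a centred normal law of variance at most $C$. That integral is bounded away from zero.
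\end{proof}

\begin{lemma}\label{criterion}
Fix $\e\in(0,1]$ and $L>0$. For large $n$ the following hold on $\GG_n$.
\begin{enumerate}[(i)]
\item If $D_n\ge\e v$ on $[0,\infty)$, then \eqref{order} holds for all $x\ge K'(0)-L\sqrt n$.
\item If $D_n\ge\e v$ on $\Theta_n$ and $\EE_n$ occurs, then \eqref{order} holds for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis reads $\sqrt nD_n\ge4r$. Increasing $L$ strengthens the claim, so we may take $L$ large depending on $\e$. We distinguish four ranges of $x$.

\emph{The centre.} Let $K'(0)-L\sqrt n\le x\le\wt K'(0)+L\sqrt n$, and put $s^2\equiv\E[W_1^2]\operatorname{Var}(Z_1)$. By the Berry--Esseen theorem and \eqref{good}, the difference $\PW(\wt S_n\ge x)-\PW(S_n\ge x)$ is, up to a uniform $o(1)$, the standard Gaussian measure of the interval
\[
\Big[\frac{x-\wt K'(0)}{s\sqrt n},\ \frac{x-K'(0)}{s\sqrt n}\Big].
\]
This interval has length $D_n(0)/s\ge\e/s$ and meets $[-L/s,L/s]$. Its measure is therefore bounded away from zero, and \eqref{order} holds.

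\emph{The upper tail.} Let $x>\wt K'(0)+L\sqrt n$. We may assume that $\PW(S_n\ge x)>0$. For $\vt>0$, convexity, \eqref{D} and Markov's inequality give
\[
\wt K'(\vt)-r(\vt)\ge\frac{\wt K(\vt)}\vt-r(\vt)\ge\frac{K(\vt)}\vt+3r(\vt)\ge x+\frac{\log\PW(S_n\ge x)}\vt+3r(0).
\]
Thus $\wt K'-r$ exceeds $x$ for large $\vt$, and it is below $x$ at $\vt=0$. Choose $\vt>0$ with $\wt K'(\vt)-r(\vt)=x$. By Lemma \ref{window},
\begin{align*}
\PW(\wt S_n\ge x)&\ge c_\e\,e^{\wt K(\vt)-\vt x-2\vt r(\vt)}\\
&\ge c_\e\,e^{2\vt r(\vt)}e^{K(\vt)-\vt x}\ge c_\e\,e^{2\vt r(\vt)}\,\PW(S_n\ge x).
\end{align*}
If $\vt\ge1$, then $\vt r(\vt)\ge\e\sqrt n/4$. If $\vt<1$, then $L\sqrt n\le\wt K'(\vt)-\wt K'(0)\le Cn\vt$, so that $\vt r(\vt)\ge c\e L$. In both cases $c_\e e^{2\vt r(\vt)}\ge1$ once $L$ and $n$ are large. This proves (i).

\emph{The lower tail.} Let $x<K'(0)-L\sqrt n$. We must show that $\PW(S_n<x)\ge\PW(\wt S_n<x)$, and may assume that the right-hand side is positive. Suppose that
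\begin{equation}\label{solve}
K'(\vt)+r(\vt)=x\quad\text{for some negative }\vt\in\Theta_n .
\end{equation}
Since $K(\vt)-\wt K(\vt)\ge4|\vt|r(\vt)$, Lemma \ref{window} gives
\[
\PW(S_n<x)\ge c_\e\,e^{K(\vt)+|\vt|x-2|\vt|r(\vt)}\ge c_\e\,e^{2|\vt|r(\vt)}\,\PW(\wt S_n<x).
\]
If $|\vt|<1$, then $|\vt|r(\vt)\ge c\e L$ as before. If $|\vt|\ge1$, then $|\vt|r(\vt)$ is at least $\e\sqrt n/4$ in Case (A), and at least $\e n^{\delta/2}/4$ otherwise. So \eqref{solve} implies \eqref{order}.

In Case (A), \eqref{solve} always holds. Indeed, $K'+r$ exceeds $x$ at $\vt=0$, while
\[
K'(\vt)+r(\vt)\le\frac{\wt K(\vt)}\vt-3r(0)\le x+\frac{\log\PW(\wt S_n<x)}\vt-3r(0),\qquad\vt<0,
\]
and the right-hand side is below $x$ for large $|\vt|$.

\emph{The bottom of the support.} Suppose that \eqref{solve} fails, so that we are in Case (B) or (C). By continuity and \eqref{moments} with $p=1$,
\[
x<K'(-1/u_n)+r(-1/u_n)\le Cn^\delta u_n .
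\]
By \eqref{good} and \eqref{potter}, $\wt N(x)\le Cn^{(\gamma+1)\delta}\le k_n$. The two conditional laws are those of $\sum_jW_{(j)}Z_j$ and $\sum_j\wt W_{(j)}Z_j$. If the second sum is less than $x$, then every $j$ with $Z_j\ne0$ has $\wt W_{(j)}<x$, and hence $j\le k_n$. On $\EE_n$ the first sum is then less than $x$ as well.
\end{proof}

The next lemma deals with the extreme weights, which \eqref{KMT} does not resolve. In Case (C), choose $y_n$ with $nG^*(y_n)=1$ and put $\FF_n\equiv\{W^*_{(1)}\le y_n,\ \wt W^*_{(1)}>2y_n\}$.

\begin{lemma}\label{extreme}
Let $n$ be large. In Cases (B) and (C), $\P(\EE_n)\ge1/(4k_n)$. In Case (C) we also have $\P(\EE_n^*)\ge1/(4k_n)$ and $\P(\FF_n)\ge c$, and on $\GG_n\cap\EE_n^*\cap\FF_n$ we have $D_n\ge v$ on $[1/u_n^*,\infty)$.
\end{lemma}

\begin{proof}
Mark the $2k_n$ smallest points of the pooled sample, in increasing order, by $+1$ for a $W_j$ and by $-1$ for a $\wt W_j$. The marks are exchangeable, and their total is non-negative with probability at least $1/2$. In that event some cyclic shift of the marks has only non-negative partial sums. So with probability at least $1/(4k_n)$ the unshifted marks have this property, which implies $\EE_n$. The same argument applies to $\EE_n^*$. The bound on $\P(\FF_n)$ follows from $G^*(2y_n)\le C/n$.

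On $\GG_n$ we have $\wt N^*(n^\delta u_n^*)\le k_n$, so $\EE_n^*$ implies that $H^*\ge0$ on $[0,n^\delta u_n^*]$. On $\FF_n$ we have $H^*\ge1$ on $[y_n,2y_n]$. Since $y_n\le u_n^*$ and $H^*\ge-n$,
\[
\lambda^{-1}\sqrt n\,D_n^*(-\vt)\ge y_ne^{-2\vt y_n}-ne^{-\vt n^\delta u_n^*}.
\]
Because $\beta>0$, we have $y_n\ge n^{-C}$. For $\vt\ge1/u_n^*$ the ratio of the second term to the first is thus at most $n^{C+1}e^{2-n^\delta}$, which tends to zero. Hence $D_n^*(-\vt)\ge n^{-C'}e^{-\vt/4}$. This is at least $e^{-\vt/2}$, since $\vt\ge1/u_n^*\ge cn^{(1-\delta)/\gamma}$. Now apply \eqref{reflect}.
\end{proof}

\subsection{Persistence of the fluctuations}
Let $\MM_M$ be the set of positive Borel measures $\mu$ on $\R$ with $\mu(\R)\ge1/M$ and $\int e^{|s|/2}\mu(ds)\le M$. For a function $\varphi$ write $\mu\varphi(t)\equiv\int\varphi(t+s)\mu(ds)$. Let $\|\varphi\|_l$ be the $C^{1/4}$ H\"older norm of $\varphi$ on $[l,l+1]$, including the supremum norm, and set
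\begin{equation}
V_l(\varphi)^2\equiv\sum_{l'\in\Z}e^{-|l-l'|/2}\|\varphi\|_{l'}^2,\qquad d(\mu,\nu)\equiv\sup_{t\in[0,1],\ V_0(\varphi)\le1}|\mu\varphi(t)-\nu\varphi(t)| .
\end{equation}
The functions $\varphi(t+s)$ in the supremum are locally equicontinuous in $s$ and bounded by $Ce^{|s|/4}$. By the Arzel\`a--Ascoli theorem, weak convergence within $\MM_M$ therefore implies convergence in $d$. By definition,
\begin{equation}\label{pathwise}
|\mu U(t)-\nu U(t)|\le d(\mu,\nu)\,V_{\lfloor t\rfloor}(U),\qquad t\in\R .
\end{equation}

\begin{lemma}\label{comparison}
For all $M\ge1$ and $\eta\in(0,1)$ there are $\e\in(0,1)$ and $T_0$ with the following property. Let $T\ge T_0$, and let $(t_i,\mu_i,\nu_i)_{i\in I}$ be any family with $|t_i|\le T$, $\mu_i,\nu_i\in\MM_M$ and $d(\mu_i,\nu_i)\le\e$. Then
\begin{equation}\label{compare}
\P\big(\forall i:\ \mu_iU(t_i)\ge-\e\big)\le e^{\eta T}\,\P\big(\forall i:\ \nu_iU(t_i)\ge\e\big)+e^{-2T}.
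\end{equation}
\end{lemma}

\begin{proof}
We regard $U$ as an element of the separable Banach space of continuous functions that are $o(e^{|s|/4})$ at infinity. Both events are closed sets in this space. Let $A$ denote the second one. The Cameron--Martin norm of $U$ is given by $\|h\|^2=\int(h'^2+h^2/4)$.

Put $\Lambda\equiv\Z\cap[-T-1,T]$. The seminorm $V\equiv(\sum_{l\in\Lambda}V_l^2)^{1/2}$ satisfies $\E[V(U)^2]\le CT$ by stationarity, and $V(h)\le C\|h\|$ by Sobolev's inequality on unit intervals. By Gaussian concentration there is $C_1$ such that $\P(V(U)^2>C_1T)\le e^{-3T}$. Outside this event the vector $z_l\equiv\lfloor\sqrt\e\,V_l(U)\rfloor$, $l\in\Lambda$, belongs to
\[
\mathcal Q\equiv\Big\{z\in\{0,1,2,\dots\}^\Lambda:\ \sum_lz_l^2\le C_1\e T\Big\}.
\]
Summing $\e^{\sum_lz_l}$ over all non-negative integer vectors shows that
\[
|\mathcal Q|\le\e^{-C_1\e T}(1-\e)^{-|\Lambda|}\le e^{\eta T/2}
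\]
if $\e$ is small.

Choose $R$ such that $\nu([-R,R])\ge1/(2M)$ for all $\nu\in\MM_M$. Let $\psi\ge0$ be smooth, compactly supported and equal to $1$ on $[-R-1,R+1]$. For $z\in\mathcal Q$ define
\[
h_z(s)\equiv6M\sqrt\e\sum_{l\in\Lambda}(1+z_l)\,\psi(s-l).
\]
Then $\|h_z\|^2\le C\e T$, where $C$ depends only on $M$. For the vector $z$ built from $U$,
\[
\nu_ih_z(t_i)\ge3\sqrt\e\,(1+z_{\lfloor t_i\rfloor})\ge2\e+\e V_{\lfloor t_i\rfloor}(U).
\]
By \eqref{pathwise}, the left-hand side of \eqref{compare} is therefore at most $e^{-3T}+\sum_{z\in\mathcal Q}\P(U+h_z\in A)$.

Let $h$ be deterministic. Under the law of $U+h$, the logarithm of the Cameron--Martin density is normal with mean $\|h\|^2/2$ and variance $\|h\|^2$. Hence
\[
\P(U+h\in A)\le e^{\|h\|^2/2+\sqrt{8T}\|h\|}\,\P(U\in A)+e^{-4T}.
\]
For $h=h_z$ and small $\e$ the prefactor is at most $e^{\eta T/2}$. Summing over $\mathcal Q$ proves the lemma.
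\end{proof}

Let $b(\mu)$ be the persistence exponent of the stationary process $\mu U$, defined as in \eqref{b}. It does not change when $\mu$ is translated or multiplied by a positive constant.

\begin{lemma}\label{properties}
The function $b$ is weakly continuous on $\MM_M$ and takes values in $(0,1/2]$. A point mass has exponent $1/2$. If $\pi$ is a finite positive measure and $\mu,\mu*\pi\in\MM_M$, then $b(\mu*\pi)\le b(\mu)$.
\end{lemma}

\begin{proof}
We can write $U(t)=e^{-t/2}\mathsf w(e^t)$ with a Brownian motion $\mathsf w$. Thus $\P(U\ge0\text{ on }[0,T])$ is a constant multiple of $\arcsin(e^{-T/2})$, and a point mass has exponent $1/2$.

By Lemma \ref{comparison}, $\min(b,2)$ is weakly continuous on every $\MM_M$. If $\pi$ is supported in $[-R,R]$ and $\mu U\ge0$ on $[-R,T+R]$, then $(\mu*\pi)U\ge0$ on $[0,T]$. Truncating a general $\pi$, we obtain $\min(b(\mu*\pi),2)\le b(\mu)$. Taking for $\mu$ a point mass shows that $b\le1/2$, so the minimum with $2$ can be dropped.

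For positivity we use an estimate from \cite{DM}. The covariance of $\mu U$ is at most $M^2e^{-|t|/2}$. If $R$ is large, the correlation matrix of $(\mu U(iR))_{1\le i\le k}$ thus has its eigenvalues in $[1/2,3/2]$, for every $k$. The density of the standardised vector is then at most $2^{k/2}(2\pi)^{-k/2}e^{-|x|^2/3}$. So the positive orthant has probability at most $(\sqrt3/2)^k$.
\end{proof}

We now return to the samples. In Cases (B) and (C), given $\e,u_0\in(0,1)$, define
\begin{align}
\NN_n&\equiv\big\{D_n(-1/u)\ge-u/\sqrt n\ \text{ for all }u\in[u_n,u_0]\big\},\\
\SS_n&\equiv\big\{D_n(-1/u)\ge\e u\sqrt{G(u)}\ \text{ for all }u\in[u_n,u_0]\big\}.
\end{align}
Abbreviate $b\equiv b(Z,\alpha)$ and, in Case (C), $b^*\equiv\kappa(\beta)$.

\begin{lemma}\label{edge}
For every $\eta_0>0$ there are $\e,u_0\in(0,1)$ such that, for each sufficiently small $\delta$ and all large $n$,
\begin{equation}
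\P(\SS_n)\ge n^{-b-\eta_0},\qquad\P(\NN_n)\le n^{-b+\eta_0}.
\end{equation}
In Case (C) the starred versions of these bounds hold too, and $\P(\NN_n\cap\NN_n^*)\le n^{-b-b^*+\eta_0}$.
\end{lemma}

\begin{proof}
Represent the bridge in \eqref{KMT} as $\mathsf B(g)=\sqrt{g(1-g)}\,U(\log\frac g{1-g})$. Substituting $w=uy$ in \eqref{xi} gives
\begin{equation}
\frac{\xi(-1/u)}{u\sqrt{G(u)}}=\mu_uU(t_u),\qquad t_u\equiv\log G(u).
\end{equation}
Here $\mu_u$ is the image of the measure
\[
f'(-y)\sqrt{\frac{G(uy)(1-G(uy))}{G(u)}}\,dy\ \text{ on }(0,1/u)\quad\text{under}\quad y\mapsto\log\frac{G(uy)}{G(u)(1-G(uy))}.
\]
By \eqref{expdecay} and \eqref{potter},
\[
\int e^{|s|/2}\mu_u(ds)\le\int_0^{1/u}f'(-y)\max\Big\{\frac{G(uy)}{G(u)},1\Big\}\,dy\le C\int_0^\infty e^{-y}(1+y)^\gamma\,dy .
\]
By dominated convergence, $\mu_u$ tends weakly, as $u\downarrow0$, to the image $\mu$ of $f'(-y)y^{\alpha/2}dy$ under $y\mapsto\alpha\log y$. Note that $\mu U=Y$, so $b(\mu)=b$. Choose $M$ such that $\MM_M$ contains $\mu$, its restrictions to large intervals $[-R,R]$, and $\mu_u$ for all small $u$. As $u$ runs through $[u_n,u_0]$, $t_u$ runs through $J_n\equiv[-(1-\delta)\log n,\,t_{u_0}]$.

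We have $\int_0^1f'(-w/u)\,dw\le Cu$. Outside the event in \eqref{KMT}, therefore,
\begin{equation}\label{approx}
\sup_{u_n\le u\le u_0}\bigg|\frac{D_n(-1/u)}{u\sqrt{G(u)}}-\sqrt2\,\mu_uU(t_u)\bigg|\le Cn^{-\delta/2}\log n .
\end{equation}
Fix a small $\eta>0$, take $\e$ from Lemma \ref{comparison}, and put $T\equiv\log n$. Let $\nu$ be the restriction of $\mu$ to $[-R,R]$, with $R$ so large that $d(\nu,\mu)\le\e/2$ and $b(\nu)\ge b-\eta$. Then take $u_0$ so small that $d(\mu_u,\mu)\le\e/2$ for $u\le u_0$.

By \eqref{approx} and Lemma \ref{comparison} for the family $(t_u,\mu,\mu_u)$,
\[
\P(\SS_n)\ge n^{-\eta}\big(\P(\mu U\ge0\text{ on }J_n)-n^{-2}\big)-n^{-2}\ge n^{-b-2\eta}.
\]
Next, $u/\sqrt n\le n^{-\delta/2}u\sqrt{G(u)}$ for $u\ge u_n$. So \eqref{approx} and Lemma \ref{comparison} for the family $(t_u,\mu_u,\nu)$ give
\[
\P(\NN_n)\le n^\eta\,\P(A_n)+2n^{-2},\qquad A_n\equiv\{\nu U\ge0\text{ on }J_n\},
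\]
where $\P(A_n)=n^{-(1-\delta)b(\nu)+o(1)}$. This proves the first two bounds.

In Case (C) the reflected samples are approximated by the bridge $\mathsf B(1-\cdot)$, which corresponds to the process $t\mapsto U(-t)$. The set $\MM_M$ and weak convergence are invariant under reflection. We may thus choose $M,\e,R,u_0$ for both ends at once, and apply Lemma \ref{comparison} to the union of the two families. This gives the starred bounds and
\[
\P(\NN_n\cap\NN_n^*)\le n^\eta\,\P(A_n\cap A_n^*)+2n^{-2}.
\]
The event $A_n$ depends on $U$ before time $a\equiv t_{u_0}+R$, and $A_n^*$ depends on $U$ after time $a^*\equiv-t^*_{u_0}-R$. Decreasing $u_0$, we may assume that $a<a^*$ and that $U(a)$ and $U(a^*)$ have correlation at most $\eta$. Nelson's hypercontractive inequality \cite{Nel} then states that
\[
\E\big[\varphi_1(U(a))\,\varphi_2(U(a^*))\big]\le\|\varphi_1\|_{1+\eta}\|\varphi_2\|_{1+\eta},
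\]
with norms taken in the standard Gaussian measure. Apply it to the conditional probabilities of $A_n$ given $U(a)$ and of $A_n^*$ given $U(a^*)$. By the Markov property,
\[
\P(A_n\cap A_n^*)\le\big(\P(A_n)\P(A_n^*)\big)^{1/(1+\eta)}.
\]
Since $b+b^*\le1$, the last claim follows if $\eta$ and $\delta$ are small.
\end{proof}

\subsection{Conclusion}
We need one more observation. Let $I\ni0$ be an interval on which $f'$ is bounded away from zero and infinity, and let $\zeta_I\equiv\inf_I\xi$. By \eqref{KMT},
\begin{equation}\label{donsker}
\inf_ID_n\to\sqrt2\,\zeta_I\quad\text{in distribution},
\end{equation}
and the same holds for every subinterval of $I$. Write $\mathsf B(g)=2\mathsf B(\frac12)\min(g,1-g)+\mathsf B^\perp(g)$, where $\mathsf B^\perp$ is independent of $\mathsf B(\frac12)$. Given $\mathsf B^\perp$, the variable $\zeta_I$ is an increasing function of $\mathsf B(\frac12)$ with slope at least $c$. Hence the law of $\zeta_I$ has no atoms and is unbounded above. In particular
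\begin{equation}\label{noatom}
\P(\zeta_I>0)=\P(\xi>0\text{ on }I)=\P(\zeta_I\ge0)>0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
In Case (A) we may take $I=\R$. Lemmas \ref{necessary} and \ref{criterion}(ii) give, for every $\e\in(0,1]$ and large $n$,
\[
\P\big(\inf\nolimits_\R D_n\ge\e\big)-\P(\GG_n^c)\le p_n\le\P\big(\inf\nolimits_\R D_n\ge0\big).
\]
The claim follows from \eqref{donsker} and \eqref{noatom}.

In Cases (B) and (C) the upper bounds follow from Lemmas \ref{necessary} and \ref{edge}. For the lower bounds fix $\eta_0$, and take $\e,u_0,\delta$ as in Lemma \ref{edge}. Let $I\equiv[-1/u_0,\infty)$ in Case (B) and $I\equiv[-1/u_0,1/u_0]$ in Case (C). Since $v$ is bounded on $I$, the observation above shows that $\CC_n\equiv\{D_n\ge v\text{ on }I\}$ has probability at least $c$ for large $n$.

As $f'>0$, the events $\CC_n,\SS_n,\SS_n^*$ are increasing in each $\wt W_j$ and decreasing in each $W_j$. So are $\EE_n$, $\EE_n^*$ and $\FF_n$. By Harris' inequality, the probability of an intersection of such events is at least the product of their probabilities.

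In Case (B), Lemma \ref{criterion}(ii) applies on $\GG_n\cap\CC_n\cap\SS_n\cap\EE_n$. With Lemmas \ref{extreme} and \ref{edge} we get
\[
p_n\ge ck_n^{-1}n^{-b-\eta_0}-\P(\GG_n^c).
\]
In Case (C), \eqref{reflect} and $G^*(u)\ge cu^\gamma$ show that on $\SS_n^*$
\[
D_n(\vt)\ge c\e\,e^\vt\vt^{-1-\gamma/2}\ge c'\e\,v(\vt),\qquad 1/u_0\le\vt\le1/u_n^* .
\]
Together with Lemma \ref{extreme}, this gives an $\e'\in(0,\e]$ such that
\begin{equation}\label{allpositive}
D_n\ge\e'v\text{ on }[0,\infty)\quad\text{on the event}\quad\GG_n\cap\CC_n\cap\SS_n^*\cap\EE_n^*\cap\FF_n .
\end{equation}
If $\SS_n\cap\EE_n$ occurs as well, Lemma \ref{criterion}(ii) applies. Thus
\[
p_n\ge ck_n^{-2}n^{-b-b^*-2\eta_0}-\P(\GG_n^c).
\]
Since $\delta$ and $\eta_0$ can be taken arbitrarily small, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The event $\mathcal L_n\equiv\{K'(0)-L\sqrt n\le x_n\}$ is decreasing in each $W_j$. By Chebyshev's inequality its probability is at least $1-C/L^2$.

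In Cases (A) and (B) take $I=[0,\infty)$. Lemma \ref{criterion}(i) and \eqref{donsker} give $\liminf p_n^+\ge\P(\zeta_I>0)$, on letting $L\to\infty$ and $\e\downarrow0$. Lemma \ref{necessary} gives $\limsup p_n^+\le\P(\xi\ge0\text{ on }[\vt_0,\infty))$ for every $\vt_0>0$. This bound decreases to $\P(\zeta_I\ge0)$ as $\vt_0\downarrow0$, and \eqref{noatom} identifies the limit.

In Case (C), apply Lemma \ref{necessary} with $\vt_0=1/u_0$. By \eqref{reflect} and Lemma \ref{edge},
\[
p_n^+\le\P(\NN_n^*)+e^{-cn}\le n^{-b^*+\eta_0}+e^{-cn}.
\]
Conversely, fix $L$ such that $\P(\mathcal L_n)\ge1/2$, and intersect $\mathcal L_n$ with the event in \eqref{allpositive}. Lemma \ref{criterion}(i) and Harris' inequality give $p_n^+\ge ck_n^{-1}n^{-b^*-\eta_0}-\P(\GG_n^c)$. Again $\delta$ and $\eta_0$ are arbitrarily small.
\end{proof}

\section{Proof of Theorem \ref{exponents}}\label{proofs2}

We use two known results. First, let $(a_i)$ be independent standard normal variables. By \cite[Section 3.1]{FTZ},
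\begin{equation}\label{FTZ}
\P\Big(\sum_{i\ge0}a_ix^i\ne0\ \text{ for all }|x|\le1-2\e\Big)=\e^{3/8+o(1)},\qquad\e\downarrow0 .
\end{equation}
Under $x=\tanh(t/2)$ the standardised series becomes the stationary Gaussian process with correlation $\sech(t/2)$, on an interval of length $2\log(1/\e)+o(1)$. This process therefore has persistence exponent $3/16$. Second, by \cite{Sin}, a Brownian motion $\mathsf w$ satisfies
\begin{equation}\label{Sinai}
\P\Big(\int_0^r\mathsf w(s)\,ds\ge-1\ \text{ for all }0\le r\le e^T\Big)=e^{-T/4+o(T)},\qquad T\to\infty .
\end{equation}

\begin{proof}[Proof of Theorem \ref{exponents}]
The process $Y$ equals $\mu U$, where $\mu$ is the image of $f'(-y)y^{\alpha/2}dy$ under $y\mapsto\alpha\log y$. By \eqref{expdecay}, $\mu\in\MM_M$ for some $M$, and $\mu$ is a point mass if $\alpha=0$. So (i) is contained in Lemma \ref{properties}.

From now on let $\alpha=1$. For a decreasing Lipschitz function $\phi$ that decays exponentially together with its derivative, let $\mu[\phi]$ be the image of $-\phi'(y)y^{1/2}dy$ under $y\mapsto\log y$. Writing $U(t)=e^{-t/2}\mathsf w(e^t)$ and integrating by parts, we find
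\begin{equation}\label{wiener}
\mu[\phi]U(t)=e^{-t/2}\int_0^\infty\phi(e^{-t}r)\,d\mathsf w(r).
\end{equation}
The correlation function of this process is
\begin{equation}\label{corr}
\rho_\phi(t)=\frac{e^{-t/2}\int_0^\infty\phi(r)\phi(e^{-t}r)\,dr}{\int_0^\infty\phi(r)^2\,dr}.
\end{equation}
The process $Y$ corresponds to $\phi_Z(y)\equiv f(-y)-\log\P(Z_1=0)$. In the Poisson case $\phi_Z(y)=\lambda e^{-y}$ and $\rho_{\phi_Z}(t)=\sech(t/2)$. Hence $\kappa(1)=3/16$.

Next take $\phi_0(y)\equiv(1-y)_+$. Then \eqref{wiener} is the process $Y_0(t)\equiv e^{-3t/2}\int_0^{e^t}\mathsf w(s)\,ds$. By Slepian's inequality, the probability in \eqref{Sinai} is at least $c\,\P(Y_0\ge0\text{ on }[0,T])$. Conversely, the event in \eqref{Sinai} implies that $Y_0\ge-\e$ on $[\log(1/\e),T]$, so Lemma \ref{comparison} applies to it. Together these bounds give $b(\mu[\phi_0])=1/4$.

Since $f$ is convex, $\phi_Z$ is a positive mixture of dilates of $\phi_0$:
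\[
\phi_Z(y)=\int_0^\infty\phi_0(y/x)\,xf''(-x)\,dx .
\]
Thus $\mu[\phi_Z]=\mu[\phi_0]*\pi$, where $\pi$ is the image of $x^{3/2}f''(-x)\,dx$ under $x\mapsto\log x$. The measure $\pi$ is finite by \eqref{expdecay}. Lemma \ref{properties} gives $b(Z,1)\le1/4$, which completes (ii).

For (iii), put $\varrho\equiv q/(1-q)$. Then $\phi_Z(y)=m\log(1+\varrho e^{-y})$, so $m$ enters only as a factor. With $z=\varrho e^{-y}$, the inequality $\phi_Z\phi_Z''\le(\phi_Z')^2$ reduces to $\log(1+z)\le z$. Hence $\phi_Z$ is log-concave, and
\[
\int_0^\infty\phi_Z(r)\phi_Z(e^{-t}r)\,dr\le\int_0^\infty\phi_Z\Big(\frac{1+e^{-t}}2\,r\Big)^2dr=\frac2{1+e^{-t}}\int_0^\infty\phi_Z(r)^2\,dr .
\]
By \eqref{corr}, $\rho_{\phi_Z}(t)\le\sech(t/2)$. Slepian's inequality gives $b(Z,1)\ge3/16$.

It remains to prove continuity and the two limits. The function
\[
-\frac{\phi_Z'(y)}{m\varrho}=\frac{e^{-y}}{1+\varrho e^{-y}}
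\]
is continuous in $\varrho$, bounded by $e^{-y}$, and tends to $e^{-y}$ as $q\downarrow0$. For the other limit put $\ell\equiv\log\varrho$ and assume $\ell\ge1$. The function
\[
-\frac{\phi_Z'(\ell y)}m=\frac1{1+e^{\ell(y-1)}}
\]
is bounded by $e^{1-y}$ and tends to $-\phi_0'(y)$ for $y\ne1$ as $q\uparrow1$. Dilating the argument of $\phi$ only translates $\mu[\phi]$ and multiplies it by a constant. In both cases dominated convergence gives weak convergence of the corresponding measures within some $\MM_M$. The continuity statement of Lemma \ref{properties} finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AN} G.~Aubrun and I.~Nechita. Stochastic domination for iterated convolutions and catalytic majorization. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 45:611--625, 2009.

\bibitem{AD} F.~Aurzada and S.~Dereich. Universality of the asymptotics of the one-sided exit problem for integrated processes. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:236--251, 2013.

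\bibitem{BGT} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BM} A.~Bovier and H.~Mayer. A conditional strong large deviation result and a functional central limit theorem for the rate function. arXiv:1411.5803, 2014.

\bibitem{CFFG} F.~D. Cunden, P.~Facchi, G.~Florio, and G.~Gramegna. Generic aspects of the resource theory of quantum coherence. \emph{Phys. Rev. A}, 103:022401, 2021.

\bibitem{DK} A.~Dembo and I.~Kontoyiannis. The asymptotics of waiting times between stationary processes, allowing distortion. \emph{Ann. Appl. Probab.}, 9:413--429, 1999.

\bibitem{DM} A.~Dembo and S.~Mukherjee. No zero-crossings for random polynomials and the heat equation. \emph{Ann. Probab.}, 43:85--118, 2015.

\bibitem{DPSZ} A.~Dembo, B.~Poonen, Q.-M. Shao, and O.~Zeitouni. Random polynomials having few or no real zeros. \emph{J. Amer. Math. Soc.}, 15:857--892, 2002.

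\bibitem{FTZ} W.~FitzGerald, R.~Tribe, and O.~Zaboronski. Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems. \emph{Ann. Probab.}, 50, 2022. arXiv:2107.14504.

\bibitem{JKM} V.~Jain, M.~Kwan, and M.~Michelen. Entangled states are typically incomparable. arXiv:2406.03335, 2024.

\bibitem{KMT} J.~Koml\'os, P.~Major, and G.~Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete}, 32:111--131, 1975.

\bibitem{Nel} E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.}, 12:211--227, 1973.

\bibitem{PS} M.~Poplavskyi and G.~Schehr. Exact persistence exponent for the 2D-diffusion equation and related Kac polynomials. \emph{Phys. Rev. Lett.}, 121:150601, 2018.

\bibitem{Sin} Ya.~G. Sinai. Distribution of some functionals of the integral of a random walk. \emph{Theoret. and Math. Phys.}, 90:219--241, 1992.

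\bibitem{XH} M.~Xu and T.~Hu. Some inequalities of linear combinations of independent random variables. I. \emph{J. Appl. Probab.}, 48:1179--1188, 2011.

\bibitem{Yu} Y.~Yu. Some stochastic inequalities for weighted sums. \emph{Bernoulli}, 17:1044--1053, 2011.

\bibitem{ZBH} N.~Zint, E.~Baake, and F.~den Hollander. How T-cells use large deviations to recognize foreign antigens. \emph{J. Math. Biol.}, 57:841--861, 2008.

\end{thebibliography}

\end{document}
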